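# Density-Adorned Datalog: Exact Size Asymptotics at Almost Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the output size of recursive datalog queries on sparse random databases. The domain has $n$ elements, and each tuple of an EDB relation $e$ is present independently with probability $p_e=n^{-\alpha_e+o(1)}$, where $\alpha_e>0$. Programs may use constants, inequalities and negated EDB atoms.

Fix a satisfiable IDB predicate. For every exponent vector $\alpha$ outside a closed set of measure zero, its size is $1+o(1)$ times a polynomial in $n$ and the $p_e$, with probability tending to one. The expected size has a formula of the same kind. An algorithm lists these polynomials together with the regions on which they hold. At the same densities, constantly many iterations produce all but a polynomially small fraction of the answers, even if the program is unbounded.

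The proof combines an adornment construction with Lebesgue's theorem that monotone functions are differentiable almost everywhere. Exceptions cannot be avoided: for one positive program, they include a Cantor set on the line where all $\alpha_e$ are equal.

## 1 Introduction

An optimizer can ask how large a query result may be, or how large it is likely to be. Atserias, Grohe and Marx [3] answered both questions for joins. The worst case is governed by fractional edge covers. On a database of independent random tuples, the expected size is a product of domain sizes and selectivities, which is the textbook estimate.

For datalog, Fattebert, Jiang, Koch, Pichler and Wang [7] address the first question. They adorn IDB predicates with non-recursive queries that contain them, and obtain worst-case bounds from edge covers of the adornments. The second question goes back to Seshadri and Naughton [11], who found asymptotically exact expected sizes for a few particular recursions. We answer it for all programs, at almost all polynomial densities. The following example shows what such an answer has to account for.

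**Example 1.1.** Consider the same-generation program

$$sg(x,y)\gets \mathit{flat}(x,y),\qquad sg(x,y)\gets \mathit{up}(x,x'),\ sg(x',y'),\ \mathit{down}(y',y),$$

with $p_{up}=n^{-0.7}$, $p_{flat}=n^{-1.1}$ and $p_{down}=n^{-1.05}$. The textbook estimate for the $j$-fold unrolling is $n^{0.9+0.25j}$, which soon exceeds $n^2$. The worst-case adornment $sg(x,y)\gets \mathit{up}(x,\_),\mathit{down}(\_,y)$ has about $n^{1.95}$ answers.

The true size is smaller. The unrollings with $j\le3$ contribute about $n^{1.65}$ pairs. From $j=4$ on, any two elements are joined by an $\mathit{up}$-path of length $j$, so $x$ is unconstrained and the contribution is at most about $n^{1.9-0.05j}$. Thus $j=4$ dominates, and with probability tending to one

$$|sg|=(1+o(1))\,n^7p_{flat}\,p_{down}^4\approx n^{1.7}.$$

If $p_{up}$ is raised to $n^{-0.67}$, then $j=3$ dominates and the formula becomes $n^8p_{up}^3\,p_{flat}\,p_{down}^3$.

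In general there are infinitely many unrollings, and infinitely many of them might compete for the leading term. Our main result is that this almost never happens. Let $q(D)$ be the relation computed for $q$ on the random database $D$, and let $q^{(t)}(D)$ be the part derived in the first $t$ iterations. We write *a.a.s.* for "with probability tending to one".

**Theorem 1.2.** *Let $\Pi$ be a datalog program, possibly with constants, inequalities and negated EDB atoms. Let $q$ be an IDB predicate that is non-empty on some database. Given $\Pi$ and $q$, an algorithm lists triples $(\Omega,F,t)$, where*

- *$\Omega$ is an open set of positive exponent vectors, described by finitely many rational linear inequalities,*
- *$F$ is a polynomial in $n$ and the $p_e$ with non-negative rational coefficients, and*
- *$t$ is a natural number.*

*The list, which may be infinite, has the following properties.*

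*(a) For each triple and each $\alpha\in\Omega$ there is $\eta>0$ such that, whenever $p_e=n^{-\alpha_e+o(1)}$ for all $e$, a.a.s.*

$$(1-n^{-\eta})F\ \le\ |q^{(t)}(D)|\ \le\ |q(D)|\ \le\ (1+n^{-\eta})F .$$

*(b) For every positive vector $\alpha$ and almost every $\tau>0$, the vector $\tau\alpha$ lies in a listed region. In particular, the vectors that lie in no region form a closed set of measure zero.*

*A second list has the same properties with $\mathbb E|q^{(t)}(D)|$ and $\mathbb E|q(D)|$ in (a), the inequalities now holding for all large $n$.*

When $1$ and the $\alpha_e$ are linearly independent over $\mathbb Q$, a single monomial of $F$ dominates. So at almost every density a recursive query has a size formula of the same shape as a join, up to a rational coefficient.

The theorem also gives a form of boundedness. In the worst case, large classes of programs cannot be approximated with small relative error by non-recursive queries [6]. On random data of almost any density, every program is approximated in this way by a finite unrolling.

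Some densities must be left out. Transitive closure at constant average degree is the familiar case. We show that the exceptions on a single line can contain a Cantor set (Theorem 6.1), so "almost every" in (b) cannot be replaced by "all but countably many". We claim no bound on how long the algorithm takes to reach a given $\alpha$.

**Earlier work.** For constant tuple probabilities, fixpoint queries almost surely collapse to first-order ones [5, 1]. Convergence laws for infinitary logic are also known for very sparse graphs, with $\alpha>1$ [9]. For irrational $\alpha\in(0,1)$, first-order logic has a zero-one law [13], but least fixed-point logic does not [12]. Theorem 1.2 therefore cannot be extended to full fixed-point logic.

Our closed substructures and extension estimates come from the theory of sparse random graphs [13, 14, 4]. The closest work on recursion is by Kolesnik et al. [8], who locate the threshold at which graph bootstrap percolation activates every edge. They track dense cores of derivations and glue witnesses onto them. Section 3 uses these two ideas inside a bottom-up adornment procedure modelled on [7].

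That method compares a database with a slightly denser one, so it does not by itself give a size formula at one fixed density. The new step is in Section 5. The size exponent is a monotone function of the density, and its derivative bounds the size of every adornment that can contribute to the leading term.

The paper is organized as follows.

- Section 2 fixes the language and the random model.
- Section 3 constructs the adornments.
- Section 4 defines widths and finite certificates, and derives a size formula from each certificate.
- Section 5 shows that certificates exist almost everywhere, which proves Theorem 1.2.
- Section 6 studies the exceptional densities.

## 2 Preliminaries

**Datalog.** A rule has the form $q(\bar s)\gets q_1(\bar s_1),\dots,q_\ell(\bar s_\ell),\mathcal E$. The $q_i$ are IDB predicates, and $\mathcal E$ is a conjunction of EDB atoms, negated EDB atoms and inequalities. Every variable occurs in a positive body atom. A program is *positive* if it has neither negations nor inequalities.

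We fix a program $\Pi$. Let $K$ be its set of constants, and let $k\ge1$ bound both the IDB arities and the number of variables in a rule. The relation $q^{(t)}(D)$ consists of the tuples with a proof tree of depth at most $t$.

**Structures.** A *structure* $A$ has a finite set $V(A)$ of elements, disjoint from $K$, and a set of EDB facts with arguments in $V(A)\cup K$. We write $|A|=|V(A)|$, and $|e^A|$ for the number of $e$-facts. For a tuple $\bar a$, the set of its non-constant entries is $\mathrm{el}(\bar a)$.

For $X\subseteq V(A)$, the substructure $A[X]$ keeps all facts with arguments in $X\cup K$. Substructures are always induced: $A\subseteq B$ means $A=B[V(A)]$. An *embedding* is an isomorphism onto a substructure that fixes $K$. Embeddings preserve EDB atoms, their negations and inequalities, so they map proof trees to proof trees of the same depth.

**Random databases.** The random database $D$ has $V(D)=\{1,\dots,n\}$. It contains each possible $e$-fact independently with probability $p_e=p_e(n)$. An *exponent vector* $\alpha$ has one positive real entry for each EDB predicate, and $D$ *has exponent* $\alpha$ if $p_e=n^{-\alpha_e+o(1)}$ for all $e$. Vectors are compared coordinatewise, and $\beta<\alpha$ means strict inequality in every coordinate. Smaller exponents mean denser data.

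**The exponent of a structure.** Put

$$\mu(A)=n^{|A|}\prod_e p_e^{|e^A|},\qquad \delta_\alpha(A)=|A|-\sum_e\alpha_e|e^A| .$$

At exponent $\alpha$ we have $\mu(A)=n^{\delta_\alpha(A)+o(1)}$. Inside a given structure, we write $\delta_\alpha(X)$ for the value on the substructure induced by $X$. Counting elements and facts gives submodularity:

$$\delta_\alpha(X\cup Y)+\delta_\alpha(X\cap Y)\le\delta_\alpha(X)+\delta_\alpha(Y).\tag{1}$$

If $0<\varepsilon<1$ and $\beta\le(1-\varepsilon)\alpha$, then

$$\delta_\beta(A)\ \ge\ \varepsilon|A|+(1-\varepsilon)\delta_\alpha(A).\tag{2}$$

## 3 Density Adornments

An adornment will record the part of a derivation that is rare in a random database. We drop the rest, because a substitute for it can almost surely be found.

### 3.1 Basic Definitions

**Definition 3.1 (sparse, closed).** A structure $A$ is *$\alpha$-sparse* if $\delta_\alpha(X)\ge0$ for all $X\subseteq V(A)$. It is *$\alpha$-closed in* $W$, written $A\preceq_\alpha W$, if $A\subseteq W$ and

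$$\delta_\alpha(X)>\delta_\alpha(A)\quad\text{whenever } V(A)\subsetneq X\subseteq V(W).$$

It is *strictly $\alpha$-sparse* if the structure with no elements and no facts is $\alpha$-closed in $A$.

All three properties persist when $\alpha$ is decreased.

**Lemma 3.2.**

1. *If $A\preceq_\alpha W$ and $X\subseteq V(W)$, then $\delta_\alpha(X)\ge\delta_\alpha(X\cap V(A))$. The inequality is strict unless $X\subseteq V(A)$.*
2. *The relation $\preceq_\alpha$ is transitive.*
3. *Let $A\preceq_\alpha W$, $A\subseteq C$ and $V(C)\cap V(W)=V(A)$. Let $C\cup W$ have exactly the elements and facts of $C$ and of $W$. Then $C\preceq_\alpha C\cup W$ and $W\subseteq C\cup W$.*

*Proof.* Part 1 is (1) with $Y=V(A)$.

For part 2, let $A\preceq_\alpha C\preceq_\alpha W$ and $V(A)\subsetneq X\subseteq V(W)$. Then $\delta_\alpha(X)\ge\delta_\alpha(X\cap V(C))\ge\delta_\alpha(A)$. The first inequality is strict if $X\not\subseteq V(C)$, and the second is strict otherwise.

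In part 3, $C$ and $W$ agree on $A$, so both are substructures of the union. For $X\supsetneq V(C)$ we have $\delta_\alpha(X)-\delta_\alpha(C)=\delta_\alpha(X\cap V(W))-\delta_\alpha(A)>0$. ∎

**Definition 3.3 (adornment).** An *adornment* for $q$ is a pair $\rho=(A,\bar a)$, taken up to isomorphism, where $\bar a$ is a tuple over $V(A)\cup K$ of the arity of $q$. It defines the non-recursive query

$$\rho(D)=\{h(\bar a): h\text{ embeds }A\text{ in }D\}.$$

- The adornment is an *$\alpha$-core* if $\delta_\alpha(A)\le\delta_\alpha(X)$ whenever $\mathrm{el}(\bar a)\subseteq X\subseteq V(A)$.
- It is *$\alpha$-valid* if there is a structure $W$, called a *witness*, with $A\preceq_\alpha W$ and $\bar a\in q(W)$.

We write $\delta_\alpha(\rho)=\delta_\alpha(A)$ and $\mu(\rho)=\mu(A)$, and call $\rho$ sparse when $A$ is. The number of automorphisms of $A$ that fix $\bar a$ is $\mathrm{aut}(\rho)$.

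Validity persists when $\alpha$ is decreased. Cores behave in the opposite way. If $\rho$ is a $\beta$-core and $\beta<\alpha$, then

$$\delta_\alpha(A)<\delta_\alpha(X)\quad\text{whenever }\mathrm{el}(\bar a)\subseteq X\subsetneq V(A).\tag{3}$$

Indeed, $\delta_\beta(A)\le\delta_\beta(X)$ and $|A|>|X|$ force $A$ to have a fact outside $A[X]$. Every such fact weighs more under $\alpha$ than under $\beta$.

### 3.2 Construction of Adornments

The procedure applies rules bottom-up and relaxes each result to a core.

**Algorithm 1.**

*Input:* the program $\Pi$. *Parameters:* a rational exponent vector $\beta$ and an integer $L\ge k$. *Output:* a set $\mathcal A(q)$ of adornments for each IDB predicate $q$.

Start with all sets empty, and repeat the following until no choice adds anything.

1. Choose a rule $q(\bar s)\gets q_1(\bar s_1),\dots,q_\ell(\bar s_\ell),\mathcal E$, a structure $C$ with $|C|\le L$, and a valuation $\nu$ of the rule's variables in $V(C)\cup K$.
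2. Require that $\nu$ satisfies $\mathcal E$ in $C$, and that for each $i$ there is $\rho_i\in\mathcal A(q_i)$ with $\nu(\bar s_i)\in\rho_i(C)$.
3. Let $Y$ be the largest set minimizing $\delta_\beta$ subject to $\mathrm{el}(\nu(\bar s))\subseteq Y\subseteq V(C)$.
4. Add $(C[Y],\nu(\bar s))$ to $\mathcal A(q)$.

By (1), the minimizers in step 3 are closed under union, so $Y$ is well defined. The algorithm terminates because there are finitely many adornments with at most $L$ elements.

**Example 3.4.** Run the algorithm on transitive closure with $\beta=0.7$ and $L\ge5$. The paths of lengths 1, 2 and 3 have exponents $1.3$, $1.6$ and $1.9$, and each is kept whole. The path of length 4 has exponent $2.2$. Step 3 reduces it to its two endpoints, which have exponent $2$. The resulting adornment records that, at this density, two unrelated elements are connected anyway.

### 3.3 Correctness of the Construction

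**Proposition 3.5.** *Every adornment produced by Algorithm 1 is a $\beta$-valid $\beta$-core.*

*Proof.* The choice of $Y$ makes the new adornment a $\beta$-core and gives $C[Y]\preceq_\beta C$.

By induction, each $\rho_i$ has a witness $W_i$. For $i=1,\dots,\ell$ in turn, attach a fresh copy of $W_i$ along the copy of $\rho_i$ in $C$. By Lemma 3.2, the resulting structure $W$ satisfies $C[Y]\preceq_\beta C\preceq_\beta W$ and has every $W_i$ as a substructure. Hence $\nu(\bar s_i)\in q_i(W)$ for all $i$, and $\nu$ satisfies $\mathcal E$ in $W$. The rule derives $\nu(\bar s)\in q(W)$. ∎

An *obstruction* for $(\beta,L)$ is a structure $B$ with $L<|B|\le2L$ and $\delta_\beta(B)\le k$. There are finitely many up to isomorphism.

**Proposition 3.6.** *If no obstruction embeds in a structure $D$, then $q(D)\subseteq\bigcup_{\rho\in\mathcal A(q)}\rho(D)$ for every IDB predicate $q$.*

*Proof.* Let $S\subseteq V(D)$ with $|S|\le k$. Call $X$ a *minimizer for $S$* if it minimizes $\delta_\beta$ among the supersets of $S$ with at most $2L$ elements. Such an $X$ has $\delta_\beta(X)\le\delta_\beta(S)\le k$. It is not an obstruction, so $|X|\le L$.

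Let $S\subseteq T$ with $|T|\le k$, and let $X$ and $Y$ be minimizers for $S$ and $T$. Then $|X\cup Y|\le2L$ and $\delta_\beta(X\cap Y)\ge\delta_\beta(X)$. By (1), $X\cup Y$ is a minimizer for $T$. Taking $S=T$ shows that each $S$ has a largest minimizer $\mathrm{cl}(S)$. The general case then gives $\mathrm{cl}(S)\subseteq\mathrm{cl}(T)$.

We show by induction on proof trees that

$$\bar a\in q(D)\quad\Longrightarrow\quad \big(D[\mathrm{cl}(\mathrm{el}(\bar a))],\ \bar a\big)\in\mathcal A(q).$$

Let $\nu$ be the valuation used at the root, let $T$ be the set of elements in its range, and put $C=D[\mathrm{cl}(T)]$. Then $|C|\le L$, and $C$ contains the closures of the head tuple and of all IDB body tuples. The induction hypothesis gives the requirement in step 2. Step 3 selects $\mathrm{cl}(\mathrm{el}(\bar a))$, because this set lies in $C$ and is the largest minimizer even among all sets with at most $2L$ elements. ∎

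## 4 Size Formulas for IDB Relations

From now on $q$ is fixed. We treat two *modes* together, *typical* and *expected*. A structure that almost never occurs can still affect an expectation. We therefore call a structure *$\alpha$-relevant* if it is $\alpha$-sparse or if the mode is expected.

### 4.1 Widths and Certificates

**Definition 4.1 (width).** For a structure $W$ and a tuple $\bar a$, let

$$d_\alpha(W,\bar a)=\min\{\delta_\alpha(X):\mathrm{el}(\bar a)\subseteq X\subseteq V(W)\}.$$

The typical or expected *width* of $q$ is

$$w(\alpha)=\sup\{d_\alpha(W,\bar a): W\text{ is }\alpha\text{-relevant and }\bar a\in q(W)\},$$

where $\sup\emptyset=-\infty$.

**Lemma 4.2.**

1. *We have $w(\alpha)\le k$, and $\beta\le\alpha$ implies $w(\beta)\ge w(\alpha)$.*
2. *If $\rho$ is an $\alpha$-relevant, $\alpha$-valid $\alpha$-core, then $\delta_\alpha(\rho)\le w(\alpha)$.*
3. *Every $X\subseteq V(W)$ satisfies $\delta_\alpha(X)\ge d_\alpha(W,\bar a)-k$.*
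4. *Let $W$ be $\alpha$-relevant and $\bar a\in q(W)$. If no obstruction for $(\beta,L)$ embeds in $W$, then some $\alpha$-relevant $\rho\in\mathcal A(q)$ has $\delta_\alpha(\rho)\ge d_\alpha(W,\bar a)$.*

*Proof.* Part 1 follows from the definitions. For part 2, let $W$ be a witness of $\rho=(A,\bar a)$. By Lemma 3.2(1), $W$ is $\alpha$-relevant and $d_\alpha(W,\bar a)=\delta_\alpha(A)$. Part 3 holds because adding $\mathrm{el}(\bar a)$ to $X$ raises $\delta_\alpha$ by at most $k$. Part 4 is Proposition 3.6 applied to $W$. ∎

**Definition 4.3 (certificate).** A *certificate* consists of parameters $(\beta,L)$, a subset $\mathcal M$ of the resulting set $\mathcal A(q)$, and, for each $\rho=(A,\bar a)\in\mathcal M$, a structure $W_\rho\supseteq A$ with $\bar a\in q(W_\rho)$.

For an exponent vector $\alpha$, put $m=\max_{\rho\in\mathcal M}\delta_\alpha(\rho)$, with $m=-\infty$ if $\mathcal M$ is empty. The certificate *covers* $\alpha$ if the following hold.

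- **(C1)** We have $\beta<\alpha$, and $A\preceq_\alpha W_\rho$ for every $\rho=(A,\bar a)\in\mathcal M$.
- **(C2)** Every $\alpha$-relevant $\rho\in\mathcal A(q)\setminus\mathcal M$ has $\delta_\alpha(\rho)<m$.
- **(C3, typical mode)** Every obstruction has $\delta_\alpha<0$, and every member of $\mathcal M$ is strictly $\alpha$-sparse.
- **(C3, expected mode)** Every obstruction has $\delta_\alpha<m-k$.

Its *region* $\Omega$ is the set of vectors it covers. Its *depth* is the least $t$ such that $\bar a\in q^{(t)}(W_\rho)$ for all $\rho=(A,\bar a)\in\mathcal M$. Its *polynomial* is

$$F=\sum_{\rho\in\mathcal M}\frac{\mu(\rho)}{\mathrm{aut}(\rho)} .$$

The conditions are built by conjunction and disjunction from finitely many strict linear inequalities in $\alpha$ with rational coefficients. In particular, $\Omega$ is open.

**Proposition 4.4.** *If a certificate covers $\alpha$, then $m=w(\alpha)$.*

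*Proof.* By (C1), (C3) and (3), each member of $\mathcal M$ is an $\alpha$-relevant, $\alpha$-valid $\alpha$-core. So $m\le w(\alpha)$.

Suppose that some $\alpha$-relevant $W$ and $\bar a\in q(W)$ had $d_\alpha(W,\bar a)>m$. By (C3), no obstruction embeds in $W$. This uses sparsity in the typical mode and Lemma 4.2(3) in the expected mode. Lemma 4.2(4) then gives an $\alpha$-relevant $\rho\in\mathcal A(q)$ with $\delta_\alpha(\rho)>m$. This contradicts (C2) or the definition of $m$. ∎

### 4.2 Counting Embeddings

The following estimates are standard in kind [13, 14]. We prove the induced versions that we need. Let $N(A)$ be the number of embeddings of $A$ in $D$.

**Lemma 4.5.** *Let $D$ have exponent $\alpha$, and fix structures $A$ and $W$.*

1. *$\mathbb E N(A)\le\mu(A)$, and $\mathbb EN(A)\ge(1-n^{-\Omega(1)})\mu(A)$.*
2. *If $A$ is strictly $\alpha$-sparse, then a.a.s. $|N(A)-\mu(A)|\le n^{-\Omega(1)}\mu(A)$.*
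3. *If $A\preceq_\alpha W$, then with probability at least $1-\exp(-n^{\Omega(1)})$ every embedding of $A$ in $D$ extends to an embedding of $W$.*

*Proof.* Each of the $n(n-1)\cdots(n-|A|+1)$ injections is an embedding with probability $\prod_ep_e^{|e^A|}(1-p_e)^{O(1)}$. This gives part 1.

Now let $A\preceq_\alpha W$. The case $A=W$ of part 3 is trivial. Choose $0<\eta<\min(\tfrac12,\min_e\alpha_e)$ such that

$$(|W|+2)\eta\le\delta_\alpha(X)-\delta_\alpha(A)\quad\text{whenever }V(A)\subsetneq X\subseteq V(W).$$

Fix an injection $h:V(A)\to V(D)$ and a set $Z$ of at least $n^{1-\eta}$ elements outside its range. Consider the injective extensions $g$ of $h$ that send $V(W)\setminus V(A)$ into $Z$. Call $g$ *good* if it preserves the presence and the absence of every possible fact with an argument in $V(W)\setminus V(A)$. Let $N_Z$ count the good extensions, and put

$$\mu_Z=|Z|^{|W|-|A|}\prod_ep_e^{|e^W|-|e^A|}.$$

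As in part 1, $\mathbb EN_Z=(1-O(n^{-\eta}))\mu_Z$.

To bound $\mathbb EN_Z^2$, ignore the absence requirements. Group the pairs $(g,g')$ by the set $X\supseteq V(A)$ of elements that $g'$ maps into the range of $g$. The $g'$-images of the facts outside $W[X]$ are not required by $g$. So the pairs with $X=V(A)$ contribute at most $\mu_Z^2$. The pairs with any other given $X$ contribute at most

$$O(\mu_Z)\,|Z|^{|W|-|X|}\prod_ep_e^{|e^W|-|e^{W[X]}|}\ \le\ \mu_Z^2\,n^{\eta|W|-(\delta_\alpha(X)-\delta_\alpha(A))+o(1)}=O(n^{-\eta})\mu_Z^2 .$$

Therefore, uniformly in $h$ and $Z$,

$$\mathbb E(N_Z-\mu_Z)^2=O(n^{-\eta})\mu_Z^2.\tag{4}$$

For part 2, apply (4) to the empty structure and $A$, with $Z=V(D)$. A.a.s. $D$ has no fact over the constants alone, and then $N_Z=N(A)$. Markov's inequality gives a relative error of at most $n^{-\eta/3}$ a.a.s.

For part 3, fix $h$ and choose $\lfloor n^\eta/2\rfloor$ disjoint sets $Z$ of size $\lceil n^{1-\eta}\rceil$. By (4), each event $N_Z=0$ has probability at most $1/2$ for large $n$. These events depend on disjoint sets of facts, so they are independent. A union bound over $h$ finishes the proof, since a good extension of an embedding is an embedding. ∎

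### 4.3 Size Formulas

**Theorem 4.6.** *Suppose that a certificate with polynomial $F$ and depth $t$ covers $\alpha$, and that $D$ has exponent $\alpha$. There is $\eta>0$, depending only on the certificate and $\alpha$, such that*

$$(1-n^{-\eta})F\le|q^{(t)}(D)|\le|q(D)|\le(1+n^{-\eta})F.$$

*In the typical mode this holds a.a.s. In the expected mode it holds for the expectations and all large $n$. Moreover $F=n^{w(\alpha)+o(1)}$, where $n^{-\infty}=0$.*

*Proof.* The last claim is Proposition 4.4.

By Lemma 4.5(1), a fixed structure $B$ embeds in $D$ with probability at most $n^{\delta_\alpha(B)+o(1)}$. In the typical mode, therefore, a.a.s. no obstruction and no non-sparse member of $\mathcal A(q)$ embeds in $D$. If $\mathcal M$ is empty, then (C2), (C3) and Proposition 3.6 give $q(D)=\emptyset$, a.a.s. in the typical mode and always in the expected mode. So assume that $\mathcal M$ is not empty.

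Let $\mathcal M^*=\{\rho\in\mathcal M:\delta_\alpha(\rho)=m\}$. The other members of $\mathcal M$ contribute only $n^{-\Omega(1)}F$ to $F$. An *occurrence* is a pair $(X,\bar b)$ such that $(D[X],\bar b)$ is isomorphic to a member of $\mathcal M^*$. We use three counts.

- $N_0$ is the number of occurrences. It equals $\sum_{\rho=(A,\bar a)\in\mathcal M^*}N(A)/\mathrm{aut}(\rho)$.
- $N_1$ is the number of pairs of distinct occurrences with the same tuple $\bar b$.
- $N_2$ is the sum of $N(A)$ over all $(A,\bar a)\in\mathcal A(q)$ with $\delta_\alpha(A)<m$.

By Lemma 4.5, $\mathbb EN_0=(1\pm n^{-\Omega(1)})F$. In the typical mode, the same estimate holds for $N_0$ itself a.a.s. Also $\mathbb EN_2\le n^{m-\Omega(1)}$.

Let $(X,\bar b)$ and $(X',\bar b)$ be distinct occurrences. The set $X\cap X'$ contains $\mathrm{el}(\bar b)$ and is a proper subset of $X$ or of $X'$. By (3), $\delta_\alpha(X\cap X')>m$. By (1), $\delta_\alpha(X\cup X')<m$. The union has at most $2L$ elements, and each set arises as the union for $O(1)$ pairs. Hence $\mathbb EN_1\le n^{m-\Omega(1)}$.

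*Lower bound.* By (C1) and Lemma 4.5(3), except with probability $\exp(-n^{\Omega(1)})$ every occurrence extends to a copy of the corresponding $W_\rho$. Its tuple then lies in $q^{(t)}(D)$. Thus

$$|q^{(t)}(D)|\ge N_0-N_1.\tag{5}$$

*Upper bound.* Suppose that no obstruction embeds in $D$. In the typical mode, suppose also that no non-sparse member of $\mathcal A(q)$ does. Proposition 3.6 and (C2) then give

$$|q(D)|\le N_0+N_2.\tag{6}$$

In the typical mode, (5) and (6) hold a.a.s. Markov's inequality gives $N_1+N_2\le n^{-\Omega(1)}F$ a.a.s., and the result follows.

In the expected mode, the failure of (5) has a negligible effect because $N_0\le n^{O(1)}$. By (C3), inequality (6) fails with probability at most $n^{m-k-\Omega(1)}$. Since $|q(D)|=O(n^k)$, that event contributes at most $n^{m-\Omega(1)}$ to the expectation. ∎

## 5 Certificates at Almost Every Density

The adornments in $\mathcal A(q)$ are known to be valid only at the denser exponent $\beta$, while a certificate needs the leading ones to be valid at $\alpha$. Moving $\beta$ towards $\alpha$ does not help by itself, because $L$ then grows and new adornments appear. By (2), however, a large leading adornment would make the width rise steeply between $\alpha$ and $\beta$. A monotone function can be arbitrarily steep only on a null set.

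**Definition 5.1 (regular vector).** In a given mode, $\alpha$ is *regular* if the following hold.

- **(R1)** $\delta_\alpha(A)\ne0$ for every structure $A$ with $|A|\ge1$.
- **(R2)** Every adornment that is $(1-\varepsilon)\alpha$-valid for all $\varepsilon\in(0,1)$ is $\alpha$-valid.
- **(R3)** There is $\kappa\ge0$ such that $w((1-\varepsilon)\alpha)\le w(\alpha)+\kappa\varepsilon$ for all sufficiently small $\varepsilon>0$.

If $w(\alpha)=-\infty$, then (R3) means that $w((1-\varepsilon)\alpha)=-\infty$ for small $\varepsilon$.

**Lemma 5.2.** *For every $\alpha$, the vector $\tau\alpha$ is regular for almost every $\tau>0$.*

*Proof.* There are countably many structures and adornments up to isomorphism. Each structure violates (R1) for at most one $\tau$. Each adornment violates (R2) for at most one $\tau$, because the values of $\tau$ at which it is valid form a downward closed set.

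The function $\tau\mapsto w(\tau\alpha)$ is non-increasing and at most $k$. So there is $\tau_0\in[0,\infty]$ such that it is finite on $(0,\tau_0)$ and equals $-\infty$ on $(\tau_0,\infty)$. Condition (R3) holds throughout the second interval. On the first, it holds wherever the function has a finite derivative. By Lebesgue's theorem on monotone functions, this is almost everywhere. ∎

**Theorem 5.3.** *Let $q$ be non-empty on some database. In each mode, every regular vector is covered by a certificate.*

*Proof.* Let $\alpha$ be regular, let $\kappa$ be as in (R3), and write $w=w(\alpha)$. In the expected mode, $w$ is finite by the assumption on $q$.

*Parameters.* Choose $c>0$, and in the expected mode require also $-c\le w-k-1$. Only finitely many adornments have at most $2\kappa+k$ elements. By (R2) and (R3), we can therefore choose $\varepsilon\in(0,\frac12)$ such that

- (i) $w((1-2\varepsilon)\alpha)\le w+2\kappa\varepsilon$, and
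- (ii) every $(1-2\varepsilon)\alpha$-valid adornment with at most $2\kappa+k$ elements is $\alpha$-valid.

Choose a rational $\beta$ with $(1-2\varepsilon)\alpha\le\beta\le(1-\varepsilon)\alpha$, and an integer $L\ge(k+c)/\varepsilon$. By (2), every obstruction $B$ satisfies $(1-\varepsilon)\delta_\alpha(B)\le k-\varepsilon|B|<-c$. Hence

$$\delta_\alpha(B)<-c.\tag{7}$$

Run Algorithm 1. Let $\mathcal M$ consist of the $\alpha$-relevant $\rho\in\mathcal A(q)$ with $\delta_\alpha(\rho)\ge w$.

*The members of $\mathcal M$ are small.* Every $\alpha$-relevant $\rho\in\mathcal A(q)$ is $\beta$-relevant, and it is a $\beta$-valid $\beta$-core by Proposition 3.5. Lemma 4.2 and (i) give

$$\delta_\beta(\rho)\le w(\beta)\le w+2\kappa\varepsilon.\tag{8}$$

If $w=-\infty$, the mode is typical and (8) shows that no such $\rho$ exists. By (7), the certificate with $\mathcal M=\emptyset$ then covers $\alpha$.

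Assume from now on that $w$ is finite. For $\rho=(A,\bar a)\in\mathcal M$, inequalities (2) and (8) give

$$\varepsilon|A|+(1-\varepsilon)w\ \le\ \delta_\beta(A)\ \le\ w+2\kappa\varepsilon .$$

Thus $|A|\le2\kappa+w\le2\kappa+k$, a bound that does not involve $\varepsilon$ or $L$. Since $\rho$ is $\beta$-valid, it is $(1-2\varepsilon)\alpha$-valid. By (ii) it is $\alpha$-valid. Choose a witness $W_\rho$ at $\alpha$. This gives (C1).

*The set $\mathcal M$ is not empty.* Let $W$ be $\alpha$-relevant, with $\bar a\in q(W)$ and $d_\alpha(W,\bar a)>w-1$. Every subset of $V(W)$ has $\delta_\alpha\ge-c$. This follows from sparsity in the typical mode and from Lemma 4.2(3) in the expected mode. By (7), no obstruction embeds in $W$.

Lemma 4.2(4) now gives an $\alpha$-relevant $\rho\in\mathcal A(q)$ with $\delta_\alpha(\rho)\ge d_\alpha(W,\bar a)$. The right side can be taken arbitrarily close to $w$, and $\mathcal A(q)$ is finite. So $\mathcal M$ is not empty, and $m\ge w$.

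*The remaining conditions.* Condition (C2) follows from $m\ge w$ and the definition of $\mathcal M$. The bounds on obstructions in (C3) follow from (7) and the choice of $c$. In the typical mode, the members of $\mathcal M$ are $\alpha$-sparse, so by (R1) they are strictly $\alpha$-sparse. ∎

*Proof of Theorem 1.2.* Certificates are finite objects. They can be enumerated by running Algorithm 1 for all $(\beta,L)$ and evaluating $\Pi$ on all finite structures. In each mode, list the region, polynomial and depth of every certificate.

Part (a) is Theorem 4.6. The first claim of (b) follows from Lemma 5.2 and Theorem 5.3. The uncovered vectors form a closed subset of the space of exponent vectors, and this set meets every ray from the origin in a null set. Integration in polar coordinates shows that it has measure zero. ∎

**Remark 5.4.** The theorem can be used in several ways.

- Given a rational $\alpha$ outside the null set, one finds its formula by running through the list until a region contains $\alpha$.
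- Given a bounded rational box of exponents and $\varepsilon>0$, one can compute finitely many regions that cover all but an $\varepsilon$ fraction of the box. Their unions are Boolean combinations of rational half-spaces, so the covered volume is computable.
- One can count the ground instances of a rule that fire. It suffices to add a rule with the same body and all variables in the head.
- For positive programs, simple kinds of skew can be modelled by extra rules, such as $e(x,y)\gets e_0(x,y)$ and $e(x,y)\gets\mathit{heavy}(x),e_1(x,y)$.

## 6 The Exceptional Densities

For first-order sentences on random graphs, the zero-one law can fail only at rational exponents [13]. One might hope for a similarly small set of exceptions to Theorem 1.2. This section shows that the appeal to measure is needed. We work in the typical mode and on the *diagonal*, the ray on which all $\alpha_e$ are equal.

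**Theorem 6.1.** *There are a positive program with a unary IDB predicate $q$, and a Cantor set $\mathcal C$ on the diagonal, with the following property. No point of $\mathcal C$ has a neighbourhood in the diagonal on which a single polynomial $F$ with non-negative coefficients satisfies $|q(D)|=(1+o(1))F$ a.a.s. for $p_e=n^{-\alpha_e}$.*

The construction uses paths whose expanding and contracting steps nearly cancel. This device appears in Shelah's work [12].

### 6.1 Programs That Follow a Language

We use unary EDB predicates $r_1,\dots,r_6,g_1,g_2,g_3$, and binary EDB predicates $e_{c,j}$ for $c\in\{0,1\}$ and $1\le j\le7+c$. Abbreviate

$$\mathit{Root}(x)=\bigwedge_jr_j(x),\qquad E_c(x,y)=\bigwedge_je_{c,j}(x,y),\qquad G(x)=\bigwedge_jg_j(x).$$

Let $\mathcal L\subseteq\{0,1\}^*$ be non-empty, closed under prefixes and decidable in polynomial time. An *$\mathcal L$-walk from $x$* is a sequence $x=v_0,c_1,v_1,\dots,c_\ell,v_\ell$ such that $\mathit{Root}(x)$ holds, every $E_{c_i}(v_{i-1},v_i)$ holds, and $c_1\cdots c_\ell\in\mathcal L$. It is *simple* if the $v_i$ are distinct.

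**Lemma 6.2.** *From a polynomially clocked machine for $\mathcal L$, one can construct a positive program $\Pi_{\mathcal L}$ with the following properties on every structure $W$.*

1. *If an $\mathcal L$-walk from $x$ ends at an element satisfying $G$, then $x\in q(W)$.*
2. *The converse holds if distinct $\mathcal L$-walks from $x$ have distinct endpoints.*

*Proof.* Encode a word $u$ of length $\ell$ as the structure $P_u$ on $\{0,\dots,\ell\}$ with the facts $\mathit{First}(0)$, $\mathit{Last}(\ell)$ and $\mathit{Next}_{u_i}(i-1,i)$.

On finite structures with a successor relation and its two endpoints, every polynomial-time property is expressed by a datalog program with negated EDB atoms. The program can be constructed from a clocked machine [10; 2, Chapter 17]. On the structures $P_u$, positive rules define the order, and hence inequality and the complements of the input relations. So a positive program suffices.

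Let $\Gamma_c$ be such a program for $\{u:uc\in\mathcal L\}$, with separate IDB predicates for $c=0$ and $c=1$. Add two fresh leading arguments $x,z$ to every atom of $\Gamma_c$, and call its goal $\mathit{Ok}_c(x,z)$. For $c,d\in\{0,1\}$, add the rules

$$
\begin{aligned}
\mathit{Reach}(x,x)&\gets \mathit{Root}(x),\\
\mathit{Step}_c(x,z,v)&\gets \mathit{Reach}(x,z),\ \mathit{Ok}_c(x,z),\ E_c(z,v),\\
\mathit{Reach}(x,v)&\gets \mathit{Step}_c(x,z,v),\\
\mathit{First}(x,z,x)&\gets \mathit{Reach}(x,z),\\
\mathit{Last}(x,z,z)&\gets \mathit{Reach}(x,z),\\
\mathit{Next}_c(x,v,z,v)&\gets \mathit{Step}_c(x,z,v),\\
\mathit{Next}_d(x,v,y,y')&\gets \mathit{Step}_c(x,z,v),\ \mathit{Next}_d(x,z,y,y'),\\
q(x)&\gets \mathit{Reach}(x,z),\ G(z).
\end{aligned}
$$

The *slice* at $(x,z)$ consists of the $\mathit{First}$, $\mathit{Last}$ and $\mathit{Next}$ facts with these two leading arguments.

For part 1, take an $\mathcal L$-walk with word $u$ and endpoint $z$. By induction on its length, $\mathit{Reach}(x,z)$ is derived, and $i\mapsto v_i$ is a homomorphism from $P_u$ to the slice. Positive programs are preserved under homomorphisms, so $\mathit{Ok}_c(x,z)$ is derived whenever $uc\in\mathcal L$. This carries the induction to the next step.

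For part 2, the hypothesis makes every $\mathcal L$-walk from $x$ simple. A simultaneous induction on proof trees shows three things:

- $\mathit{Reach}(x,z)$ is derived only if $z$ ends an $\mathcal L$-walk from $x$. That walk is unique; let $u$ be its word.
- $\mathit{Step}_c(x,z,v)$ is derived only if appending $c,v$ to that walk gives an $\mathcal L$-walk.
- The slice at $(x,z)$ is contained in the copy of $P_u$ along that walk, so $\mathit{Ok}_c(x,z)$ is derived only if $uc\in\mathcal L$.

The claim follows from the first of these. ∎

Put $\alpha_e=1/\lambda$ for all $e$, where $\lambda=7+\xi$ and $0<\xi<1$. Write $w(\xi)$ for the typical width of $q$ in $\Pi_{\mathcal L}$. It is non-decreasing in $\xi$.

The quantity $\lambda\delta_\alpha(X)$ equals $\lambda|X|$ minus the number of facts on $X$. For a word $u$ of length $\ell$ with $U$ ones, define the *surplus*

$$s(u)=(\ell+1)\lambda-6-7\ell-U=1+\xi+\ell\xi-U .$$

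The surplus of a walk is that of its word. The set of elements of a simple walk has $\lambda\delta_\alpha\le s(u)$.

**Lemma 6.3.**

1. *If $W$ is $\alpha$-sparse and $x\in q(W)$, then some simple $\mathcal L$-walk from $x$ has surplus at least $3$.*
2. *Let $u\in\mathcal L$ and $y\ge0$. Suppose that all prefixes of $u$ have surplus at least $y$, that $s(u)\ge y+3$, and that any $j$ consecutive letters of $u$ contain at most $j\xi+1$ ones. Then $\lambda w(\xi)\ge y$.*

*Proof.* For part 1, suppose first that distinct walks from $x$ have distinct endpoints. By Lemma 6.2, a simple walk ends at an element with the three $G$-facts. Sparsity gives $s-3\ge0$.

Otherwise, take an inclusion-minimal prefix-closed set $\mathcal S$ of $\mathcal L$-walks from $x$ in which two members share an endpoint. It consists of the prefixes of two such walks $\pi$ and $\pi'$, named so that $\pi'$ is not a prefix of $\pi$. By minimality, the members of $\mathcal S\setminus\{\pi'\}$ have distinct endpoints, and in particular they are simple. So $\mathcal S$ has $|\mathcal S|-1$ endpoints.

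The last steps $(v_{i-1},c_i,v_i)$ of the non-trivial members of $\mathcal S$ are pairwise distinct. Indeed, removing a common last step from two members leaves two members of $\mathcal S\setminus\{\pi'\}$ with the same endpoint, and these must be equal. Distinct steps use disjoint sets of facts.

Let $\pi_0$ be the longest common prefix of $\pi$ and $\pi'$. Sparsity of the set of endpoints gives

$$0\le s(\pi)+s(\pi')-s(\pi_0)-\lambda .$$

We have $s(\pi_0)\ge0$ because $\pi_0$ is simple. Let $\pi''$ be $\pi'$ without its last step, so that $s(\pi')\le s(\pi'')+\xi$. Then $s(\pi)+s(\pi'')\ge7$. Both walks are simple, and one of them has surplus at least $3$.

For part 2, let $W$ be a simple walk with word $u$, carrying only the required facts and the three $G$-facts at its end. Then $v_0\in q(W)$. On a subset of $V(W)$, the function $\lambda\delta_\alpha$ is the sum of its values on the maximal intervals. An interval with $j$ steps that avoids $v_0$ has value at least $\lambda+j\xi-(j\xi+1)-3>0$. An interval containing $v_0$ has value at least $y$. So $W$ is $\alpha$-sparse and $\lambda d_\alpha(W,v_0)\ge y$. ∎

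### 6.2 A Cantor Set of Exceptions

*Proof of Theorem 6.1.* Let $Q_j=16^{3^j}$ for $j\ge0$. For an infinite bit sequence $b=b_1b_2\cdots$, put

$$\xi_b=\frac1{Q_0}+\sum_{l\ge1}\frac{1+2b_l}{Q_l},\qquad \sigma_b=\sum_{l\ge1}\frac{1-b_l}{Q_{l-1}},\qquad U^b_i=\lfloor i\xi_b+\sigma_b\rfloor .$$

Then $0<\xi_b<1$ and $0\le\sigma_b<1$. The map $b\mapsto\xi_b$ is continuous and strictly increasing in lexicographic order. So the diagonal points with coordinates $1/(7+\xi_b)$ form a Cantor set $\mathcal C$.

Let $u^b$ be the infinite binary word whose first $i$ letters contain $U^b_i$ ones. Let $\mathcal L$ be the set of all prefixes of these words.

*The language is decidable in polynomial time.* Fix $j$ and write $Q=Q_j$. Collect the terms of $\xi_b$ and $\sigma_b$ with denominator at most $Q$. For $0\le i\le Q$, this gives

$$i\xi_b+\sigma_b=\frac{ir+r'}{Q}+\theta,\qquad 0\le\theta\le\frac{2(3Q+1)}{Q^3}\le\frac1{2Q}.\tag{9}$$

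Here $r$ is an odd integer determined by $b_1,\dots,b_j$, and $r'$ is an integer determined by $b_1,\dots,b_{j+1}$. Changing $b_{j+1}$ from $1$ to $0$ increases $r'$ by one.

By (9), $U_i^b=\lfloor(ir+r')/Q\rfloor$ for $i\le Q$. To test a word of length $\ell$, take the least $j$ with $Q_j\ge\ell$ and try all $2^{j+1}$ choices of bits. This takes polynomial time. We use the program $\Pi_{\mathcal L}$.

*The width to the right of $\xi_b$.* Let $\xi_b<\xi<1$. The prefix of $u^b$ of length $i$ has surplus at least $1+\xi-\sigma_b+i(\xi-\xi_b)$. Any $j$ consecutive letters contain fewer than $j\xi_b+1$ ones. Lemma 6.3(2), applied to a long prefix, gives

$$(7+\xi)\,w(\xi)\ge1+\xi-\sigma_b.\tag{10}$$

*The width at $\xi_b$.* Suppose that $b$ has a last $1$, at position $J$, and let $\xi=\xi_b$. Let $W$ be $\alpha$-sparse and $x\in q(W)$. By Lemma 6.3(1), there is a simple walk from $x$ with surplus at least $3$. Its word is a prefix of some $u^{b'}$.

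If $\xi_{b'}\ge\xi$, then every prefix of $u^{b'}$ has surplus less than $2+\xi<3$. So $\xi_{b'}<\xi_b$. Hence $b'$ and $b$ first differ at a position $j+1\le J$, where $b'_{j+1}=0$ and $b_{j+1}=1$.

Take $Q=Q_j$, and let $r,r'$ be the integers in (9) for $b$. For $i\le Q$,

$$U^{b'}_i=\Big\lfloor\frac{ir+r'+1}{Q}\Big\rfloor\ge U_i^b .$$

So the prefixes of $u^{b'}$ of length at most $Q$ have surplus less than $3$, and the walk is longer than $Q$.

Since $r$ is odd and $Q$ is a power of two, there is $i\in\{1,\dots,Q\}$ such that $Q$ divides $ir+r'+1$. For this $i$, (9) gives $U_i^{b'}\ge i\xi_b+\sigma_b+1/(2Q)$. The first $i$ steps of the walk therefore have surplus at most $1+\xi_b-\sigma_b-1/(2Q)$. This bounds $\lambda d_\alpha(W,x)$, so

$$(7+\xi_b)\,w(\xi_b)\le1+\xi_b-\sigma_b-\frac1{2Q_{J-1}}.\tag{11}$$

*Conclusion.* By (10) and (11), the non-decreasing function $w$ jumps at $\xi_b$ whenever $b$ has a last $1$. These points are dense in the Cantor set, so every neighbourhood of a point of $\mathcal C$ contains one in its interior.

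Suppose that a single polynomial $F$ described the size on such a neighbourhood. The exponent of $F$ is a maximum of finitely many linear functions of $\alpha$. It is therefore continuous, or identically $-\infty$. By Lemma 5.2 and Theorems 5.3 and 4.6, it equals $w$ at almost every point of the neighbourhood. This contradicts the jump. ∎

The same programs show that the width cannot be computed at every rational density.

**Proposition 6.4.** *Fix $\alpha_e=2/15$ for all $e$. No algorithm distinguishes the positive programs in which $q$ has typical width $-\infty$ from those in which it has typical width at least $1/5$.*

*Proof.* This exponent corresponds to $\xi=1/2$. Given a Turing machine $M$, let $\mathcal L$ consist of the prefixes of $(01)^\omega$, together with the prefixes of $(01)^j0^\omega$ for every $j$ such that $M$ halts within $j$ steps. A polynomially clocked machine for $\mathcal L$ can be constructed from $M$.

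If $M$ does not halt, then every word in $\mathcal L$ has surplus at most $2$. By Lemma 6.3(1), the width is $-\infty$.

If $M$ halts, then Lemma 6.3(2) applies to a long prefix of some $(01)^j0^\omega$ with $y=3/2$. The width is then at least $(3/2)/(15/2)=1/5$. ∎
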